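# A Filtered Inertial Algorithm for Solving Well-Posed Lipschitz Monotone Hammerstein Equations in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** An explicit inertial algorithm is given for the equation $u+KFu=w$ in $L_p$, $1<p<\infty$, where $F$ is a nondecreasing 1-Lipschitz Nemytskii operator and $K$ is monotone and $\kappa$-Lipschitz in $L_2$. For some $r<\min\{p,2\}$ and $s>\max\{p,2\}$, we assume that $K$ is Lipschitz in $L_r$, $L_p$ and $L_s$ and that the equation is well posed in $L_r$ and $L_s$, all with a constant $M\ge\max\{\kappa,2\}$. The algorithm reduces the $L_p$ residual by a factor $\varepsilon$ with $O(\kappa\log(M/\varepsilon))$ evaluations, and with $O(\sqrt\kappa\log(M/\varepsilon))$ evaluations when $K$ is a gradient. The implied constants depend only on $p,r,s$. For $M\ge3\kappa$ and $\varepsilon\le1/M$, both orders are optimal among deterministic methods. The new ingredient is a scalar filter applied pointwise after $F$. For every $p\ne2$, the class contains an equation on which no method that starts at zero and only combines evaluations linearly can converge.

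**Keywords:** Hammerstein equations; accretive maps; inertial algorithms; acceleration; interpolation

**MSC:** 47H30; 47H06; 47J25; 65J15

## 1. Introduction

Inertial methods go back to Polyak [1], who discretized the heavy ball system $u''+\gamma u'+\nabla f(u)=0$ to obtain
$$z_{n+1}=z_n+\beta(z_n-z_{n-1})-\alpha\nabla f(z_n).$$
For a quadratic $f$ with condition number $\kappa$ on a Hilbert space, a choice of $\beta$ close to $1$ lowers the number of steps from order $\kappa$ to order $\sqrt\kappa$. We are concerned with this gain for the Hammerstein equation
$$u+KFu=w.\tag{1}$$
The model case is the integral equation
$$u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=w(x),$$
to which a semilinear elliptic problem reduces when $k$ is its Green function. Such equations are often posed in $L_p$, where accretivity takes the place of monotonicity.

Chidume and Zegeye [2] approached (1) in Banach spaces by iterating on the pair $(u,Fu)$, which avoids resolvents and inverses. An inertial version of their method is stated in [3].

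**Theorem 1** (Chidume, Adamu and Nnakwe, [3])**.** *Let $F$ and $K$ be continuous strongly accretive maps on a $q$-uniformly smooth space, with accretivity constants above certain thresholds determined by the space. Suppose that $u+KFu=0$ is solvable. Then a coupled explicit scheme with steps $\lambda_n$, regularization parameters $\theta_n$ and inertial parameters $\beta_n$ converges strongly, under control conditions that include $\theta_n\to0$ and $\beta_n\le\gamma_0\lambda_n^4\theta_n$.*

In Hilbert spaces the effect of inertia can be quantified.

**Theorem 2** (Nesterov, [4])**.** *Let $K$ be the $\kappa$-Lipschitz gradient of a convex function on a Hilbert space, $\kappa\ge1$. An inertial method solves $u+Ku=w$ to relative accuracy $\varepsilon$ with $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ evaluations of $K$.*

**Remark 1.**

1. In Theorem 1 the inertia tends to zero and no rate is obtained. The evidence for a gain in speed is numerical, in $L_3([0,1])$.
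2. Theorem 2 transfers to $\ell_p^d$ by equivalence of norms, at a cost that grows with $d$. That argument gives nothing in infinite dimensions.
3. For nonexpansive maps in normed spaces, the optimal residual after $n$ steps has order $1/n$ [5–7]. Accelerated minimization in $\ell_p$ geometry [8,9] concerns gradients that are Lipschitz into a dual space, whereas the operators in (1) act within $L_p$.

This leaves the following question.

**Question 1.** Can an explicit inertial algorithm solve Hammerstein and accretive equations in $L_p$, $p\neq2$, with the square-root gain known in Hilbert spaces?

We answer this question affirmatively for Lipschitz monotone equations with Nemytskii $F$ and gradient $K$, provided that they are well posed in $L_r$ and $L_s$ for some $r<\min\{p,2\}$ and $s>\max\{p,2\}$. The cost is governed by the $L_2$ condition number, and the constants of the other spaces enter only through a logarithm (Theorem 3). The same theorem gives the Hilbert space order $\kappa$ when $K$ is not a gradient. Section 4 treats accretive operators and Green operators. Section 5 shows that the orders are optimal at high accuracy, that accretivity for exponents between $p$ and $p'$ is not enough for acceleration, and that linear combinations alone can fail. Our setting is more special than that of [3], since we work in $L_p$ with Lipschitz operators.

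The $L_2$ part of the argument uses known ideas: the primal–dual form of acceleration [10], the energy of Hamiltonian descent [11], and operator extrapolation [12,13]. Thresholding is used to keep iterates sparse in [14,15]. Splitting a function by its size comes from Marcinkiewicz's theorem and nonlinear interpolation [16]. To our knowledge, the filter and the resulting transfer of complexity from $L_2$ to $L_p$ are new. The filter lets one sequence of evaluations solve infinitely many $L_2$ problems at once, one for each order of magnitude of the data.

## 2. Preliminaries

Throughout, $(\Omega,\mu)$ is $\sigma$-finite, the spaces $L_q=L_q(\mu)$ are real, and $\langle x,y\rangle=\int xy\,d\mu$. We fix exponents
$$1<r<\min\{p,2\},\qquad \max\{p,2\}<s<\infty.$$
Unless stated otherwise, $C$ denotes constants that depend only on $p,r,s$.

A map $K:L_p\to L_p$ is *$L$-Lipschitz in $L_q$* if $\|Kx-Ky\|_q\le L\|x-y\|_q$ whenever $x-y\in L_q$. It is *monotone in $L_2$* if $\langle Kx-Ky,x-y\rangle\ge0$ whenever $x-y\in L_2$. It is a *gradient* if, for each $y\in L_p$, the map $x\mapsto K(y+x)-Ky$ agrees on $L_2\cap L_p$ with the gradient of a convex $C^1$ function on $L_2$. A linear $K$ that is bounded and monotone in $L_2$ is a gradient exactly when it is symmetric.

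**Lemma 1** (see, e.g., Nesterov, [4])**.** *If $\Phi$ is a convex function on a Hilbert space with an $L$-Lipschitz gradient, then*
$$\frac1{2L}\|\nabla\Phi(y)-\nabla\Phi(x)\|^2\le\Phi(y)-\Phi(x)-\langle\nabla\Phi(x),y-x\rangle\le\frac L2\|y-x\|^2 .$$

**Lemma 2** (Reich, [17])**.** *If an $m$-accretive operator $A$ on a uniformly smooth Banach space has a zero, then for every $x$ the points $(I+tA)^{-1}x$ converge strongly to a zero of $A$ as $t\to\infty$.*

**Lemma 3** (Hobby and Rice, [18])**.** *Given finitely many integrable functions on a bounded interval, some measurable function with values $\pm1$ is orthogonal to all of them.*

## 3. Main Results

**The setting for this section.** Let $\kappa\ge1$ and $M\ge\max\{\kappa,2\}$.

**(H1)** $Fu=f(\cdot,u(\cdot))$, where $f$ is measurable in its first variable, $f$ is nondecreasing and 1-Lipschitz in its second variable, and $F0\in L_p$.

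**(H2)** $K:L_p\to L_p$ is monotone and $\kappa$-Lipschitz in $L_2$, and $M$-Lipschitz in $L_r$, $L_p$ and $L_s$.

**(H3)** (Well-posedness.) For all $u\in L_p$ and $g\in L_r\cap L_s$ there is $x\in L_r\cap L_s$ with
$$(I+KF)(u+x)=(I+KF)u+g,\qquad \|x\|_q\le M\|g\|_q\quad(q=r,s).$$

The operator $K$ may be nonlinear. If $f$ is $L$-Lipschitz, one first replaces $F$ by $F/L$ and $K$ by $K(L\,\cdot)$.

**Control parameters.** Put $\tau=1/(2\sqrt\kappa)$ in the *gradient case*, where $K$ is a gradient, and $\tau=1/(8\kappa)$ in the *general case*. The inertial parameter is $\beta=1-\tau$. Let $m,N$ be positive integers, to be fixed in Lemma 6, and let $R\ge\max\{M,8N\}$. Set
$$\theta=R^{-m(s-2)},\qquad c=R^{m(2-r)},\qquad \Gamma=R^N,\qquad n=\lceil\tau^{-1}\log\Gamma\rceil .$$
Then $\theta^{2-r}=c^{2-s}$, $\beta^n\le\Gamma^{-1}$ and $n\le R^4$.

**The filter.** Fix $i\in\{0,\dots,N-1\}$. For $j\in\mathbb Z$ put $\lambda_j=R^i\Gamma^j$ and
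$$\chi(t)=\operatorname{sign}(t)\min\{(|t|-\theta)_+,\,c\},\qquad \chi_j(t)=\lambda_j\chi(t/\lambda_j).$$
Define $Q:\mathbb R\to\mathbb R$ by $Q(0)=0$ and
$$Q(t)=\chi_j(t)\quad\text{for }\ \theta\lambda_j\le|t|<\theta\lambda_{j+1}.$$
Each $\chi_j$ is nondecreasing and 1-Lipschitz, and $|Q(t)|\le|t|$. These functions act on $L_p$ pointwise.

**One stage of the algorithm.** Suppose that $F0=K0=0$, and let $g\in L_p$. Start from $u_0=v_0=v_{-1}=\xi_0=\xi_{-1}=0$. For $0\le k<n$ compute
$$\begin{cases}u_{k+1}=\beta u_k+\tau(g-d_k),\\ \xi_{k+1}=Q(Fu_{k+1}),\\ v_{k+1}=\beta v_k+\tau\xi_{k+1},\end{cases}\tag{2}$$
where
$$d_k=\begin{cases}K\big(v_k+\beta(v_k-v_{k-1})\big)&\text{in the gradient case},\\ K\xi_k+\beta(K\xi_k-K\xi_{k-1})&\text{in the general case.}\end{cases}$$
The output of the stage is $g-K\xi_n$.

For the analysis we also run (2) without its middle line, treating $X=(g,\xi_1,\dots,\xi_n)$ as an arbitrary input. We write $U_k(X)$ for the resulting $u_k$. Both $v_k$ and
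$$v_k+\beta(v_k-v_{k-1})=\beta v_k+\tau\xi_k\tag{3}$$
are convex combinations of $\xi_0,\dots,\xi_k$. Hence $U_k(0)=0$ and
$$\|U_k(X)-U_k(X')\|_q\le\|g-g'\|_q+3M\max_l\|\xi_l-\xi_l'\|_q,\qquad q\in\{r,2,p,s\}.\tag{4}$$

**Lemma 4.** *Let $\Theta=\max\{\theta^{p-2},c^{p-2}\}$ and $\omega=\Theta\theta^{2-r}=\max\{\theta^{p-r},c^{p-s}\}$. For all real $x,y$,*
$$|\chi(y)-y|^2\le\theta^{2-r}(|y|^r+|y|^s),\tag{5}$$
$$|\chi(x)-y|^p\le C\Theta|x-y|^2+C\omega(|y|^r+|y|^s).\tag{6}$$

**Proof.** The quantity $|\chi(y)-y|$ equals $\min\{|y|,\theta\}$ if $|y|\le\theta+c$, and is at most $|y|$ otherwise. Thus
$$|\chi(y)-y|^q\le\theta^{q-r}|y|^r+c^{q-s}|y|^s\qquad(r\le q\le s).$$
This proves (5), and reduces (6) to a bound for $d=|\chi(x)-\chi(y)|\le\min\{|x-y|,2c\}$.

If $p\ge2$, then $d^p\le(2c)^{p-2}|x-y|^2$. If $p<2$ and $|x-y|\ge\theta/2$, then $d^p\le(\theta/2)^{p-2}|x-y|^2$. In the remaining case, $d=0$ unless $|y|>\theta/2$, and then $d^p\le(\theta/2)^p\le\theta^{p-r}|y|^r$. □

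The next lemma is the Hilbert space estimate, with errors allowed.

**Lemma 5.** *Let $K$ satisfy (H2), let $G$ satisfy (H1), and suppose that $G0=K0=0$. Let $g,\bar u,\bar v,\xi_1,\dots,\xi_n\in L_2\cap L_p$ with $\bar u+K\bar v=g$. Put $u_k=U_k(g,\xi_1,\dots,\xi_n)$ and*
$$\delta=\|G\bar u-\bar v\|_2+\max_{1\le k\le n}\|\xi_k-Gu_k\|_2 .$$
*Then, for $0\le k\le n$,*
$$\|u_k-\bar u\|_2^2\le C\kappa^4\big(\beta^k(\|\bar u\|_2^2+\|\bar v\|_2^2)+\delta^2\big).$$

**Proof.** All norms are in $L_2$. Put $u_{-1}=0$ and
$$\tilde u_k=u_k-\bar u,\quad a_k=Gu_k-G\bar u,\quad b_k=d_k-K\bar v,\quad D_k=\|a_k-a_{k-1}\|.$$
Then $\tilde u_{k+1}=\beta\tilde u_k-\tau b_k$, and $\xi_k-\bar v=a_k+e_k$ with $\|e_k\|\le\delta$.

The map $x\mapsto G(\bar u+x)-G\bar u$ is the 1-Lipschitz gradient of a convex function $\Psi\ge0$ with $\Psi(0)=0$. Apply Lemma 1 at $x=\tilde u_{k+1}$, with $y=\tilde u_k$ and with $y=0$. Adding the two inequalities with weights $\beta$ and $\tau$ gives
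$$\Psi(\tilde u_{k+1})\le\beta\Psi(\tilde u_k)-\tau\langle a_{k+1},b_k\rangle-\tfrac\beta2D_{k+1}^2-\tfrac\tau2\|a_{k+1}\|^2.\tag{7}$$

*Gradient case.* Let $\Phi\ge0$ be convex with $\Phi(0)=0$ and $\nabla\Phi(x)=K(\bar v+x)-K\bar v$. Put $\tilde v_k=v_k-\bar v$ and $y_k=\beta\tilde v_k+\tau(a_k+e_k)$. By (3), $b_k=\nabla\Phi(y_k)$. Also,
$$\tilde v_{k+1}=\beta\tilde v_k+\tau(a_{k+1}+e_{k+1}),\qquad \|\tilde v_{k+1}-y_k\|\le\tau(D_{k+1}+2\delta).$$
Using Lemma 1 three times, together with $\kappa\tau^2=1/4$, we obtain
$$\begin{aligned}\Phi(\tilde v_{k+1})&\le\beta\big[\Phi(y_k)+\langle b_k,\tilde v_k-y_k\rangle\big]+\tau\big[\Phi(y_k)-\langle b_k,y_k\rangle\big]\\&\qquad+\tau\langle b_k,a_{k+1}+e_{k+1}\rangle+\tfrac18(D_{k+1}+2\delta)^2\\&\le\beta\Phi(\tilde v_k)-\tfrac{\tau}{2\kappa}\|b_k\|^2+\tau\langle b_k,a_{k+1}+e_{k+1}\rangle+\tfrac14D_{k+1}^2+\delta^2 .\end{aligned}$$
Moreover,
$$\langle b_k,e_{k+1}\rangle\le\frac{\|b_k\|^2}{4\kappa}+\kappa\delta^2,\qquad\|\tilde u_{k+1}\|^2\le\beta\|\tilde u_k\|^2+\tau\|b_k\|^2 .$$
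Let $W_k=\Phi(\tilde v_k)+\Psi(\tilde u_k)+\|\tilde u_k\|^2/(4\kappa)$. Adding (7) and using $\beta\ge1/2$ gives
$$W_{k+1}\le\beta W_k+(1+\tau\kappa)\delta^2 .$$
Hence $W_k\le\beta^kW_0+3\kappa\delta^2$. Since $W_0\le\kappa(\|\bar u\|^2+\|\bar v\|^2)$, the claim follows.

*General case.* Put $B_k=K(\bar v+a_k)-K\bar v$ and $P_k=\langle a_k,B_k-B_{k-1}\rangle$. Then
$$b_k=B_k+\beta(B_k-B_{k-1})+f_k,\qquad \|f_k\|\le3\kappa\delta .$$
Since $\langle a_{k+1},B_{k+1}\rangle\ge0$ and $\|B_k-B_{k-1}\|\le\kappa D_k$,
$$-\langle a_{k+1},b_k\rangle\le P_{k+1}-\beta P_k+\beta\kappa D_{k+1}D_k+\tfrac12\|a_{k+1}\|^2+\tfrac12\|f_k\|^2 .$$
Let $V_k=\Psi(\tilde u_k)-\tau P_k+D_k^2/4$. As $\tau\kappa=1/8$ and $\beta\ge7/8$, inequality (7) yields
$$V_{k+1}\le\beta V_k+\tfrac\tau2\|f_k\|^2 .$$
By Lemma 1, $V_0\le\|\bar u\|^2/2$ and $\Psi(\tilde u_k)\ge\|a_k\|^2/2$. Also $\tau|P_k|\le(\|a_k\|^2+D_k^2)/16$, so $V_k\ge\|a_k\|^2/4$. Therefore
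$$\|a_k\|\le C(\beta^{k/2}\|\bar u\|+\kappa\delta),\qquad\|b_k\|\le C\kappa(\beta^{k/2}\|\bar u\|+\kappa\delta).$$
Insert this in $\tilde u_k=-\beta^k\bar u-\tau\sum_{l<k}\beta^{k-1-l}b_l$. The claim follows because $\tau\sum_{l\ge0}\beta^{l/2}\le2$. □

We now show that one stage suffices when the values of $g$ lie in widely separated bands.

**Lemma 6.** *There are integers $m,N$, depending only on $p,r,s$, with the following property. Assume (H1)–(H3), $F0=K0=0$ and $R\ge\max\{M,8N\}$. Let $g\in L_p$ be such that the nonzero values of $|g|$ lie in $\bigcup_j[\lambda_j,R\lambda_j)$. Then the output $\hat x$ of (2) satisfies*
$$\|\hat x+KF\hat x-g\|_p\le R^{-1}\|g\|_p,\qquad\|\hat x\|_p\le R^C\|g\|_p .$$

**Proof.** Write $A\lesssim B$ if $A\le R^CB$ with $C=C(p,r,s)$. Write $A\lesssim_mB$ if $C$ may also depend on $m$. In neither case may $C$ depend on $N$ or $R$. Thus $\kappa,M,n\lesssim1$ and $\theta^{-1},c,\Theta\lesssim_m1$. Put
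$$\sigma=\min\{p-r,s-p\},\qquad\eta=\Gamma^{-\sigma/s},\qquad[x]_{q,j}=\lambda_j^{p-q}\|x\|_q^q .$$
We shall use the relations
$$[x]_{p,j}=\|x\|_p^p,\qquad [x]_{q,j}=\Gamma^{(j-\nu)(p-q)}[x]_{q,\nu},\qquad [x]_{2,j}\le[x]_{r,j}+[x]_{s,j}.$$

Let $u_k,\xi_k$ be generated by (2). Split $g$ and each $\xi_k$ into the disjointly supported pieces
$$g_j=g\,\mathbf 1_{\{\lambda_j\le|g|<R\lambda_j\}},\qquad\xi_{k,j}=\xi_k\,\mathbf 1_{\{\theta\lambda_j\le|Fu_k|<\theta\lambda_{j+1}\}} .$$
Set $X=(g,\xi_1,\dots,\xi_n)$, $X_j=(g_j,\xi_{1,j},\dots,\xi_{n,j})$ and $u_{k,j}=U_k(X_j)$. Define
$$\gamma_j=\|g_j\|_p^p,\qquad z_j=\gamma_j+\sum_{k=1}^n\lambda_j^p\,\mu\{|Fu_k|\ge\theta\lambda_j\},\qquad Z=\sum_jz_j .$$
Summing a geometric series gives $Z\le\|g\|_p^p+2\theta^{-p}\sum_k\|Fu_k\|_p^p$, so $Z$ is finite. Since $|\xi_{k,j}|\le c\lambda_j$, we have
$$[g_j]_{q,j}\lesssim\gamma_j,\qquad[\xi_{k,j}]_{q,j}\lesssim_mz_j\qquad(r\le q\le s).\tag{8}$$

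*Step 1: Different levels interact weakly.* Let $H:L_p^{\,n+1}\to L_p$ be $3M$-Lipschitz in $L_r$ and in $L_s$ with respect to each argument. With $X_{\le j}=\sum_{\nu\le j}X_\nu$, write
$$H(X)=H(X_j)+\ell_j+h_j,\tag{9}$$
where $\ell_j=H(X_{\le j})-H(X_j)$ and $h_j=H(X)-H(X_{\le j})$. We estimate the effect of the lower levels in $L_s$ and that of the higher levels in $L_r$. By disjointness and (8),
$$[\ell_j]_{s,j}\lesssim_m\sum_{\nu<j}\Gamma^{-(j-\nu)(s-p)}z_\nu,\qquad[h_j]_{r,j}\lesssim_m\sum_{\nu>j}\Gamma^{-(\nu-j)(p-r)}z_\nu .$$
Consequently,
$$\sum_j[\ell_j]_{s,j}\lesssim_m\Gamma^{-(s-p)}Z,\qquad\sum_j[h_j]_{r,j}\lesssim_m\Gamma^{-(p-r)}Z.\tag{10}$$
Both right-hand sides are at most $\eta^sZ$.

*Step 2: Each level runs its own iteration, up to small errors.* Let $e_{k,j}=\xi_{k,j}-\chi_j(Fu_{k,j})$. We claim that
$$\sum_j\sum_{k=1}^n[e_{k,j}]_{q,j}\lesssim_m\eta Z\qquad(q=2,p).\tag{11}$$
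Fix $k$. By (4), Step 1 applies to $H=F\circ U_k$. Writing $x=Fu_k$ and $x_j=Fu_{k,j}$, we get $x=x_j+\ell_j+h_j$. Let
$$S_j=\{|x|\ge\theta\lambda_j\}\cup\{|x_j|\ge\theta\lambda_j\}.$$
By Chebyshev's inequality, (4) and (8),
$$\lambda_j^p\mu(S_j)\le z_j+\theta^{-r}[x_j]_{r,j}\lesssim_mz_j .$$
We have $\xi_{k,j}=\chi_j(x)\mathbf 1_{\{|x|<\theta\lambda_{j+1}\}}$, and both $\chi_j(x)$ and $\chi_j(x_j)$ vanish outside $S_j$. Hence, pointwise,
$$|e_{k,j}|\le\min\{2c\lambda_j,|h_j|\}+|\ell_j|\mathbf 1_{S_j}+c\lambda_j\mathbf 1_{\{|x|\ge\theta\lambda_{j+1}\}} .$$
For $r\le q\le s$,
$$\min\{2c\lambda_j,|h_j|\}^q\le(2c\lambda_j)^{q-r}|h_j|^r,\qquad|\ell_j|^q\le(\eta\lambda_j)^q+(\eta\lambda_j)^{q-s}|\ell_j|^s .$$
It follows that
$$[e_{k,j}]_{q,j}\lesssim_m[h_j]_{r,j}+\eta^qz_j+\eta^{q-s}[\ell_j]_{s,j}+\Gamma^{-p}z_{j+1}.$$
Summing over $j$ and $k$, and using (10) and $\Gamma^{-p}\le\eta$, proves (11).

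*Step 3: Boundedness.* By (H3) with $u=0$, there is $\bar u_j\in L_r\cap L_s$ with $\bar u_j+KF\bar u_j=g_j$. Put $\bar v_j=F\bar u_j$. Then (H3) and (8) give
$$[\bar v_j]_{q,j}\le[\bar u_j]_{q,j}\lesssim\gamma_j\qquad(q=r,2,s).\tag{12}$$
Let $\mathcal E_j=\sum_k[e_{k,j}]_{2,j}$. Apply Lemma 5 to the input $X_j$ with $G=\chi_j\circ F$, and bound $G\bar u_j-\bar v_j=\chi_j(\bar v_j)-\bar v_j$ by (5). This gives
$$[u_{k,j}-\bar u_j]_{2,j}\lesssim(\beta^k+\theta^{2-r})\gamma_j+\mathcal E_j.\tag{13}$$
In particular, $[Fu_{k,j}]_{2,j}\lesssim\gamma_j+\mathcal E_j$. In the notation of Step 2, Chebyshev's inequality gives
$$\lambda_j^p\mu\{|x|\ge\theta\lambda_j\}\lesssim_m[x_j]_{2,j}+[\ell_j]_{s,j}+[h_j]_{r,j}.$$
Summing, and using (10) and (11), we find $Z\lesssim_m\|g\|_p^p+\eta Z$. Recall that $\eta=R^{-N\sigma/s}$ and $Z<\infty$. If $N$ is large in terms of $m,p,r,s$, the last term can therefore be absorbed, and
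$$Z\lesssim_m\|g\|_p^p.\tag{14}$$
With (8), this gives $\|\xi_n\|_p\lesssim_m\|g\|_p$, and so $\|\hat x\|_p\lesssim_m\|g\|_p$.

*Step 4: The residual.* By (6), (12), (13) and $\beta^n\le\Gamma^{-1}\le\eta$,
$$\|\chi_j(Fu_{n,j})-\bar v_j\|_p^p\lesssim\omega\gamma_j+\Theta(\eta\gamma_j+\mathcal E_j).$$
Together with (11) and (14), this yields
$$\sum_j\|\xi_{n,j}-\bar v_j\|_p^p\le(R^{C_1}\omega+R^{C_2}\eta)\|g\|_p^p,\tag{15}$$
where $C_1=C_1(p,r,s)$ and $C_2=C_2(m,p,r,s)$.

Now take $H(X)=F(g-K\xi_n)-\xi_n$ in Step 1. Since $F(g_j-K\bar v_j)=\bar v_j$,
$$\|H(X_j)\|_p\le(M+1)\|\xi_{n,j}-\bar v_j\|_p .$$
By (9), for every $j$ and every $t>0$,
$$\mu\{|H(X)|>3t\}\le\mu\{|H(X_j)|>t\}+t^{-s}\|\ell_j\|_s^s+t^{-r}\|h_j\|_r^r .$$
Multiply by $pt^{p-1}$ and integrate over $[\lambda_j\Gamma^{-1/2},\lambda_j\Gamma^{1/2})$. These intervals partition $(0,\infty)$, so
$$\|H(X)\|_p^p\le C\sum_j\Big(\|H(X_j)\|_p^p+\Gamma^{(s-p)/2}[\ell_j]_{s,j}+\Gamma^{(p-r)/2}[h_j]_{r,j}\Big).$$
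Use (10), (14), (15) and $\Gamma^{-\sigma/2}\le\eta$. After enlarging $C_1$ and $C_2$ without changing what they depend on, we obtain
$$\|H(X)\|_p^p\le(R^{C_1}\omega+R^{C_2}\eta)\|g\|_p^p .$$

Here $\omega=R^{-m\sigma_0}$, where $\sigma_0=\min\{(s-2)(p-r),(2-r)(s-p)\}>0$. First choose $m$ so that $C_1-m\sigma_0\le-2p-1$. Then choose $N$ so that (14) holds and $C_2-N\sigma/s\le-2p-1$. With these choices,
$$\|F\hat x-\xi_n\|_p=\|H(X)\|_p\le R^{-2}\|g\|_p .$$
Finally, $\hat x+KF\hat x-g=KF\hat x-K\xi_n$ and $M\le R$, which gives the residual bound. □

General data split into $N$ parts of this kind. This leads to the main theorem.

**Theorem 3.** *Assume (H1)–(H3). Let $w,x^0\in L_p$ and $0<\varepsilon<1$. Take $m,N$ from Lemma 6, and put*
$$R=\max\{M,8N/\varepsilon\},\qquad g=w-x^0-KFx^0 .$$
*For $i=0,\dots,N-1$, let $g^i$ be the restriction of $g$ to the set where $g\neq0$ and $\lfloor\log_R|g|\rfloor\equiv i\pmod N$. Let $x^{i+1}-x^i$ be the output of the stage (2) with index $i$, right-hand side $g^i$, and operators*
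$$F_ix=F(x^i+x)-Fx^i,\qquad K_iy=K(Fx^i+y)-KFx^i .$$
*Then*
$$\|x^N+KFx^N-w\|_p\le\varepsilon\,\|x^0+KFx^0-w\|_p .$$
*The number of evaluations of $F$ and $K$ is at most*
$$C\sqrt\kappa\,\log(M/\varepsilon)\ \text{ in the gradient case},\qquad C\kappa\log(M/\varepsilon)\ \text{ in the general case},$$
*where $C$ depends only on $p,r,s$. If the procedure is repeated with $\varepsilon=1/2$, its successive outputs converge strongly and geometrically in $L_p$ to a solution of (1).*

**Proof.** The pair $F_i,K_i$ satisfies (H1)–(H3) with the same constants, and both maps vanish at $0$. If $K$ is a gradient, so is $K_i$. Lemma 6 gives
$$\|(I+KF)x^{i+1}-(I+KF)x^i-g^i\|_p\le R^{-1}\|g\|_p .$$
Since $\sum_ig^i=g$, the final residual is at most $NR^{-1}\|g\|_p\le\varepsilon\|g\|_p$. Each of the $N$ stages uses $O(n)=O(\tau^{-1}\log(M/\varepsilon))$ evaluations.

Lemma 6 also gives $\|x^N-x^0\|_p\le NR^C\|g\|_p$. Under repetition, the increments are therefore bounded by a geometric sequence. The limit solves (1) because $I+KF$ is continuous on $L_p$. □

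## 4. Approximating Solutions of Accretive Hammerstein Equations

**Definition 1.** *Let $j_q(t)=|t|^{q-1}\operatorname{sign}t$, and let $K$ be Lipschitz in $L_q$. We say that $K$ is accretive in $L_q$ if*
$$\langle Kx-Ky,j_q(x-y)\rangle\ge0\quad\text{whenever }x-y\in L_q .$$
*We say that $K^{-1}$ is accretive in $L_q$ if $\langle x-y,j_q(Kx-Ky)\rangle\ge0$ for the same pairs $x,y$.*

**The setting for Lemma 7 and Theorem 4.**

1. $F$ satisfies (H1), $K$ maps $L_p$ into $L_p$, and $\kappa\ge1$.
2. For each $q\in\{r,2,p,s\}$, the map $K$ is $\kappa$-Lipschitz in $L_q$, and either $K$ or $K^{-1}$ is accretive in $L_q$.

No strong accretivity is assumed.

**Lemma 7.** *Conditions (H2) and (H3) hold with $M=3\kappa$. Moreover, $I+KF$ is a bijection of $L_p$ with a $3\kappa$-Lipschitz inverse.*

**Proof.** For $q=2$, both alternatives mean that $K$ is monotone, so (H2) holds.

Let $0\le t\le1$ and $q\in\{r,p,s\}$. Take $u,u'\in L_p$ with $x=u-u'\in L_q$. Write $Fu-Fu'=ax$, where $a$ is measurable and $0\le a\le1$. Put $y=t(KFu-KFu')$ and $g=x+y$.

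If $K$ is accretive in $L_q$, then
$$\|ax\|_q^q\le\langle x,j_q(ax)\rangle\le\langle g,j_q(ax)\rangle,$$
so $\|ax\|_q\le\|g\|_q$.

If $K^{-1}$ is accretive in $L_q$, then $\langle a(g-y),j_q(y)\rangle\ge0$. Hölder's inequality gives $\int a|y|^q\le\int a|g|^q$, so $\|ax\|_q\le\|ag\|_q+\|ay\|_q\le2\|g\|_q$.

In both cases,
$$\|x\|_q\le\|g\|_q+\kappa\|ax\|_q\le3\kappa\|g\|_q.\tag{16}$$

Let $Y$ be $L_p$, or $L_r\cap L_s$ with the maximum of the two norms. Fix $u\in L_p$. The map $Bx=KF(u+x)-KFu$ is $\kappa$-Lipschitz on $Y$. If $I+tB$ is onto, then its inverse is $3\kappa$-Lipschitz by (16). The contraction principle then shows that $I+t'B$ is onto for $|t'-t|<1/(3\kappa^2)$. Starting at $t=0$, we reach $t=1$ in finitely many steps. Together with (16), this proves the remaining assertions. □

**Theorem 4.** *Equation (1) has a unique solution $u^*\in L_p$ for each $w\in L_p$. Given $x^0\in L_p$ and $0<\varepsilon<1$, the algorithm finds $x$ with*
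$$\|x-u^*\|_p\le\varepsilon\|x^0-u^*\|_p$$
*using at most $C\kappa\log(2\kappa/\varepsilon)$ evaluations. If $K$ is a gradient, it uses at most $C\sqrt\kappa\log(2\kappa/\varepsilon)$ evaluations.*

**Proof.** By Lemma 7, $I+KF$ has a $3\kappa$-Lipschitz inverse on $L_p$, and it is itself $2\kappa$-Lipschitz. Apply Theorem 3 with accuracy $\varepsilon/(6\kappa^2)$. □

**Remark 2.** The gradient case of Theorem 4 includes the following operators.

1. Let $K$ be the Green operator of a symmetric uniformly elliptic Dirichlet problem in divergence form, with bounded measurable coefficients, on a bounded open set. Then $K$ is symmetric and bounded in every $L_q$, and $K^{-1}$ is accretive there (see [19]).
2. Let $Ku(x)=\int k(x,y)\psi(u(x)-u(y))\,d\mu(y)$, where $k\ge0$ is symmetric, $\int k(x,\cdot)\,d\mu\le\kappa/2$, and $\psi$ is odd, nondecreasing and 1-Lipschitz. Schur's test gives the Lipschitz bound in every $L_q$, and symmetrizing the double integral gives accretivity.

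The algorithm also finds zeros of accretive gradients.

**Theorem 5.** *Let $A:L_p\to L_p$ be a gradient that is $L$-Lipschitz and accretive in $L_q$ for $q\in\{r,2,p,s\}$. Suppose that $Az=0$ for some $z\in L_p$. From any $x_0\in L_p$, an explicit algorithm produces a sequence $(x_k)$ that converges strongly to a zero of $A$. After $\nu\ge2$ evaluations, the latest term satisfies*
$$\|Ax_k\|_p\le CL\|x_0-z\|_p\,\frac{\log^2\nu}{\nu^2}.$$

**Proof.** Put $d=\|x_0-z\|_p$ and $t_k=4^k/L$. For $k\ge1$, apply Lemma 7 and Theorem 3 with $F=I$, $K=t_kA$, $w=x^0=x_0$ and $\varepsilon=8^{-k}$. The initial residual is at most $4^kd$, so the output $x_k$ satisfies
$$\|x_k+t_kAx_k-x_0\|_p\le2^{-k}d .$$
By Lemma 7, $A$ is $m$-accretive. Its resolvents are nonexpansive and fix $z$. Hence
$$\|x_k-(I+t_kA)^{-1}x_0\|_p\le2^{-k}d,$$
and Lemma 2 gives strong convergence. Also $\|x_k-x_0\|_p\le(2+2^{-k})d$, so $\|Ax_k\|_p\le3Ld\,4^{-k}$. Computing $x_1,\dots,x_k$ takes at most $Ck2^k$ evaluations, which gives the rate. □

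## 5. Comparison with Other Algorithms

We first compare the algorithm with arbitrary deterministic methods, using the resisting oracle technique of Nemirovsky and Yudin [20]. A *method with $\nu$ evaluations* chooses points $x_1,\dots,x_{\nu+1}\in L_p$ in succession and returns $x_{\nu+1}$. Each $x_l$ may depend in any way on $w$ and on $Kx_1,\dots,Kx_{l-1}$.

**Theorem 6.** *Let $\Omega=\mathbb R$ with Lebesgue measure, $F=I$ and $\kappa\ge1$. In each case below, for every method with $\nu$ evaluations there are a unit vector $w\in L_p$ and a linear $K$ such that the output $u$ satisfies*
$$\|u+Ku-w\|_p\ge e^{-(\nu+1)\vartheta}.$$

*(i) $K$ is symmetric, and is $\kappa$-Lipschitz and accretive in every $L_q$. Here $\vartheta=6/\sqrt\kappa$.*

*(ii) $K$ is $\kappa$-Lipschitz and accretive in every $L_q$. Here $\vartheta=4/\kappa$.*

*(iii) $p\ne2$, and $K$ is symmetric, and is $\kappa$-Lipschitz and accretive in $L_q$ for all $q$ between $p$ and $p'=p/(p-1)$, inclusive. Here $\vartheta=4/\kappa$.*

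**Proof.** Take $(\alpha,\rho)=(1/2,1)$ in case (i) and $(\alpha,\rho)=(3/4,1)$ in case (ii). In case (iii), take $\alpha=3/4$ and $\rho^{2/p-1}=3$.

Choose disjoint intervals $I_k$ of length $\rho^k$, $k\in\mathbb Z$. Let $e_k$ vanish outside $I_k$ and take values $\pm1$ on $I_k$. For $k\le0$ put $e_k=\mathbf 1_{I_k}$. The other signs are chosen below. Define $c_k(x)=\rho^{-k}\langle x,e_k\rangle$ and
$$Tx=\sum_k\big(\alpha\rho^{-1/p}c_{k-1}(x)+(1-\alpha)\rho^{1/p}c_{k+1}(x)\big)e_k,\qquad K=\frac\kappa2(I-T).$$
Hölder's inequality gives $\|(\rho^{k/q}c_k(x))_k\|_{\ell_q}\le\|x\|_q$. Therefore
$$\|T\|_{L_q\to L_q}\le\alpha\rho^{1/q-1/p}+(1-\alpha)\rho^{1/p-1/q}.$$
This bound equals $1$ in cases (i) and (ii). In case (iii), it is convex in $1/q$ and equals $1$ at $q=p$ and $q=p'$. So $K$ is $\kappa$-Lipschitz and accretive in the stated spaces. It is symmetric when $\rho^{2/p-1}=\alpha/(1-\alpha)$, which holds in cases (i) and (iii).

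Let $\zeta>1$ solve $\alpha\zeta+(1-\alpha)/\zeta=1+2/\kappa$. Then $\zeta\le1+\vartheta$, by the quadratic formula if $\alpha=1/2$ and by convexity if $\alpha=3/4$. Write
$$\tilde x_k=\rho^{k/p}c_k(x),\qquad S=\|(\zeta^k)_{k\le0}\|_{\ell_{p'}} .$$
Choose a unit vector $w$ in the closed span of $\{e_k:k\le0\}$ with $\sum_k\zeta^k\tilde w_k=S$.

When the method has selected $x_l$, use Lemma 3 to choose $e_l$ orthogonal to $x_1,\dots,x_l$. For $k>\nu+1$, choose $e_k$ orthogonal to all the selected points. Then $c_k(x_l)=0$ for $k\ge l$. Hence $Kx_l$ depends only on the $e_k$ with $k\le l$, and all answers are consistent with one operator $K$.

The output $u$ has $\tilde u_k=0$ for $k>\nu$. Thus $y=w-u-Ku$ has $\tilde y_k=0$ for $k>\nu+1$. By the choice of $\zeta$, the terms containing $u$ cancel in $\sum_k\zeta^k\tilde y_k$. Consequently,
$$S=\sum_{k\le\nu+1}\zeta^k\tilde y_k\le\zeta^{\nu+1}S\,\|y\|_p .\qquad\square$$

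By Lemma 7, the operators in cases (i) and (ii) satisfy (H2) and (H3) with $M=3\kappa$. Both bounds in Theorem 3 therefore have optimal order when $M\ge3\kappa$ and $\varepsilon\le1/M$. Case (iii) shows that the square-root gain in Section 4 is lost if accretivity is known only for exponents between $p$ and $p'$.

Next, consider schemes that combine earlier iterates and evaluations with scalar coefficients, such as those of [1–4]. Suppose that $F=I$, that $K$ is linear, and that the scheme starts at zero. Then all its iterates lie in
$$\mathcal V=\operatorname{span}\{w,Kw,K^2w,\dots\},$$
whatever its memory and coefficients. It is known that a solution can lie outside the closure of a Krylov space [21]. This happens within the class of Theorem 3.

**Theorem 7.** *For every $p\in(1,\infty)$ with $p\ne2$, there is an equation (1) with $F=I$ and a symmetric linear $K$ that satisfies (H1)–(H3) with $\kappa=1$ and some $M$, and for which*
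$$\inf_{u\in\mathcal V}\|u+Ku-w\|_p>0 .$$

**Proof.** Let $\Omega=\mathbb Z$ and $\mu\{k\}=\rho^k$, where $\rho^{1/p-1/2}-\rho^{1/2-1/p}=6\pi$. Put $w=\mathbf 1_{\{0\}}$ and
$$(Tx)_k=\tfrac16(\rho^{-1/2}x_{k-1}+\rho^{1/2}x_{k+1}),\qquad K=\exp(T+\tfrac13I)-I .$$
The operator $T$ is bounded in every $L_q$. In $L_2$ it is symmetric with norm at most $1/3$, so $0\le K\le(e^{2/3}-1)I\le I$. The inverse $\exp(-T-\frac13I)$ of $I+K$ is bounded in every $L_q$. Thus (H1)–(H3) hold.

Associate with $x$ the Fourier series $\sum_k\rho^{k/p}x_ke^{\mathrm ikt}$. Then $w$ corresponds to the constant $1$, and $T$ corresponds to multiplication by
$$h(t)=b\cos t+\mathrm i\pi\sin t$$
for a real constant $b$. Define
$$\varphi_k=\frac1{2\pi\mathrm i}\int_{-\pi/2}^{\pi/2}e^{\mathrm ikt}h'(t)\,dt,\qquad\Lambda(x)=\sum_k\rho^{k/p}x_k\varphi_k .$$
Integration by parts gives $\varphi_k=O(1/|k|)$, so $\Lambda$ is a bounded complex-valued functional on $L_p$. Since $h(\pm\pi/2)=\pm\mathrm i\pi$,
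$$\Lambda\big((I+K)^lw\big)=\frac{e^{l/3}}{2\pi\mathrm i}\int_{-\mathrm i\pi}^{\mathrm i\pi}e^{lz}\,dz=\begin{cases}1,&l=0,\\0,&l\ge1.\end{cases}$$
Hence $\Lambda(w-u-Ku)=1$ for every $u\in\mathcal V$, and the residual is at least $1/\|\Lambda\|$. □

For this same equation, Theorem 3 reaches residual $\varepsilon$ with $O(\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$.

## 6. Conclusions

Under (H1)–(H3), a pointwise filter allows an explicit inertial algorithm to solve Hammerstein equations in $L_p$ with the Hilbert space dependence on the condition number. The well-posedness constant $M$ enters only through $\log(M/\varepsilon)$. For gradient operators this gives Polyak's square-root gain, independently of the measure space. For the accretive gradients of Theorem 5, it gives strong convergence to a zero with residual $O(\nu^{-2}\log^2\nu)$.

The results assume exact arithmetic. The integers $m$ and $N$ have not been optimized, and we make no claim about performance in floating-point computation.

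## References

1. Polyak, B.T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **1964**, *4*, 1–17.
2. Chidume, C.E.; Zegeye, H. Iterative approximation of solutions of nonlinear equations of Hammerstein type. *Abstr. Appl. Anal.* **2003**, *2003*, 353–365.
3. Chidume, C.E.; Adamu, A.; Nnakwe, M.O. An inertial algorithm for solving Hammerstein equations. *Symmetry* **2021**, *13*, 376.
4. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer: Boston, MA, USA, 2004.
5. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
6. Contreras, J.P.; Cominetti, R. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. *Math. Program.* **2023**, *199*, 343–374.
7. Lee, J. Optimal oracle complexity of dual Halpern iteration in normed spaces. *arXiv* **2026**, arXiv:2610.26484.
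8. Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complex.* **2015**, *31*, 1–14.
9. Martínez-Rubio, D.; Bullins, B.; Guzmán, C.; Molina, M. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. *arXiv* **2026**, arXiv:2609.21880.
10. Lan, G.; Zhou, Y. An optimal randomized incremental gradient method. *Math. Program.* **2018**, *171*, 167–215.
11. O'Donoghue, B.; Maddison, C.J. Hamiltonian descent for composite objectives. *Adv. Neural Inf. Process. Syst.* **2019**, *32*; arXiv:1906.02608.
12. Malitsky, Y.; Tam, M.K. A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM J. Optim.* **2020**, *30*, 1451–1472.
13. Kotsalis, G.; Lan, G.; Li, T. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. *SIAM J. Optim.* **2022**, *32*, 2041–2073.
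14. Cohen, A.; Dahmen, W.; DeVore, R. Adaptive wavelet methods for elliptic operator equations: Convergence rates. *Math. Comp.* **2001**, *70*, 27–75.
15. Daubechies, I.; Defrise, M.; De Mol, C. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Commun. Pure Appl. Math.* **2004**, *57*, 1413–1457.
16. Tartar, L. Interpolation non linéaire et régularité. *J. Funct. Anal.* **1972**, *9*, 469–489.
17. Reich, S. Strong convergence theorems for resolvents of accretive operators in Banach spaces. *J. Math. Anal. Appl.* **1980**, *75*, 287–292.
18. Hobby, C.R.; Rice, J.R. A moment problem in $L_1$ approximation. *Proc. Am. Math. Soc.* **1965**, *16*, 665–670.
19. Davies, E.B. *Heat Kernels and Spectral Theory*; Cambridge University Press: Cambridge, UK, 1989.
20. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
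21. Caruso, N.A.; Michelangeli, A.; Novati, P. On Krylov solutions to infinite-dimensional inverse linear problems. *Calcolo* **2019**, *56*, 32.
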